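# The Circle Criterion Decides Generalization of Decentralized Optimization over Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing stability analyses of decentralized learning treat one algorithm at a time and give only sufficient conditions. We give one criterion for all linear decentralized methods on fixed networks, including Stochastic Gradient Push (SGP), Push-DIGing, gradient tracking, EXTRA and their momentum variants. Each pair of a method and a directed graph has a critical step size $\gamma_c$, given by the circle criterion of control theory. Below $\gamma_c$, the method is uniformly stable on smooth convex losses, with the same leading term as centralized SGD. Above $\gamma_c$, there is a smooth convex problem on which every node reaches training loss $1/n$ but keeps a constant test loss, after $O(\log n)$ passes over its $n$ samples. With full batches, the best excess risk available by early stopping jumps from $O(n^{-1/2})$ to $\Omega(1/\log^2 n)$. We evaluate $\gamma_c$ for the standard methods and find a cost of direction that is separate from imbalance. On undirected graphs, bias-correcting methods have thresholds independent of the spectral gap. On the balanced directed ring, every bias-correcting gossip scheme overfits unless its step size is at most of the order of the spectral gap, and this order is attained.

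## 1 Introduction

In decentralized learning, $m$ nodes train one model by exchanging messages along a graph. When links are one-way, the standard tool is the Push-Sum protocol (Kempe et al., 2003). It underlies SGP (Nedić and Olshevsky, 2015; Assran et al., 2019) and bias-correcting methods such as Push-DIGing (Nedić et al., 2017).

Liang et al. (2026) asked how a directed topology affects generalization. For SGP on smooth convex losses, their stability bound has order
$$\frac{\gamma T}{mn}+\frac{\gamma^2T}{\delta(1-\lambda)},$$
where $\gamma$ is the step size, $T$ the horizon, $\delta$ the smallest stationary weight and $1-\lambda$ the spectral gap. The second term does not decrease with $n$. An upper bound cannot tell whether the network really causes overfitting, and this one concerns a single algorithm. Two questions remain: **(i)** for a given method on a given directed graph, exactly which step sizes generalize, and **(ii)** does direction cost anything once imbalance is removed?

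We answer both through the transfer matrix that maps gradients to local models. The most negative value of its Hermitian part on the unit circle defines $\gamma_c$. Stability below $\gamma_c$ follows from an energy inequality. The converse is the main work. The classical examples that make the circle criterion necessary use complex or time-varying feedback, whereas a learning problem supplies only gradients of fixed convex functions. We show that such gradients suffice.

**Our Contributions**

| Method | Network | $L\gamma_c$ |
|---|---|---|
| Any linear method | any | $1/\nu$ (Definition 2), at most $2$ |
| SGP | doubly stochastic, directed or not | $2$ |
| SGP | any directed graph | between $2m\delta$ and $2m\min_i\pi_i/P_{ii}$ |
| Exact diffusion | undirected | $2$ |
| EXTRA | undirected | $(5+3\mu_{\min})/4$ |
| Gradient tracking | undirected, $W\succeq0$ | $(1+\mu_{\min})^2/2$ |
| Gradient tracking | directed ring | $\Theta(m^{-3})$ |
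| Any exact gossip scheme | directed ring | $O(m^{-2})$, attained |

*Table 1: Critical step sizes for $L$-smooth convex losses. Here $\mu_{\min}$ is the smallest eigenvalue of the mixing matrix.*

- **A dichotomy for all linear methods.** Below $\gamma_c$, stability has the centralized leading term (Theorem 4). Above $\gamma_c$, the method overfits (Theorem 6), and no stopping time repairs this (Corollary 7).
- **Explicit thresholds.** We obtain the entries of Table 1 (Corollaries 8 and 9). No linear method generalizes with an effective step size above $2/L$.
- **A cost of direction.** On directed graphs, no gossip scheme both removes the heterogeneity bias and has a network-independent threshold (Theorem 11). On undirected graphs, the standard schemes do both.

## 2 Related work

**Decentralized Learning over Directed Graphs.** With a constant step size, SGP is biased when local objectives differ. Choi et al. (2024) study the step sizes for which gradient-push converges. EXTRA (Shi et al., 2015), gradient tracking (Nedić et al., 2017) and exact diffusion (Yuan et al., 2019) remove the bias. Lessard et al. (2016) and Sundararajan et al. (2020) certify convergence by viewing an algorithm as a linear system in feedback with gradients. We adopt this view. The incremental circle criterion goes back to Zames (1966), and converses for time-varying operators to Megretski and Treil (1993). Kulkarni and Safonov (2002) showed that the multipliers used to improve on the criterion do not preserve incremental positivity. That rules out a proof technique, but does not produce a convex learning problem on which a method fails.

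**Stability and Generalization.** Hardt et al. (2016) proved the bound $2G^2\gamma T/N$ for SGD on $N$ samples. Sun et al. (2021) gave decentralized bounds with an additive spectral-gap term. Richards and Rebeschini (2020) and Le Bars et al. (2024) obtained the centralized bound for decentralized SGD with doubly stochastic weights. Their proofs use non-expansiveness of each update. Li and Daescu (2026) and Fabiani (2026) use system-theoretic tools to give sufficient conditions for stability. On the negative side, Attia and Koren (2021) showed that Nesterov's method can be exponentially unstable. Their idea of placing curvature along the trajectory is the closest precedent for our converse. We also borrow the nearly orthogonal test directions of Feldman (2016), and the device of recording the sample in the iterate (Schliserman et al., 2024; Livni, 2024). We know of no earlier criterion that is both necessary and sufficient for a general class of methods.

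## 3 Preliminaries

### 3.1 Problem Formulation

Node $i\in[m]$ holds $n$ samples from a distribution $\mathcal D_i$. All $N=mn$ samples are independent and form the dataset $S$. Put $F_i(w)=\mathbb E_{\xi\sim\mathcal D_i}f(w;\xi)$ and $F=\frac1m\sum_iF_i$. Let $F_S$ be the average loss over $S$, and let $w^*$ minimize $F$.

In round $t$, node $i$ draws a fresh uniformly random batch of $B$ distinct local samples, where $1\le B\le n$. Let $f_{t,i}$ be the average loss on this batch. The node computes $g_i^t=\nabla f_{t,i}(z_i^t)$ at its local model $z_i^t$. We stack these vectors as rows of $g^t$ and $z^t$. All variables start at zero.

### 3.2 Communication Topology and Structural Properties

The mixing matrix $P$ is column-stochastic and primitive, with stationary distribution $\pi$. Put $\delta=\min_i\pi_i$, $\Pi=m\,\mathrm{diag}(\pi)$ and $J=\mathbf 1\mathbf 1^\top/m$. Let $\lambda$ be the second largest eigenvalue modulus. We write $W$ for a doubly stochastic mixing matrix, and call it *undirected* if it is symmetric. The *directed ring* is $W=(I+\text{cyclic shift})/2$. It has $\delta=1/m$ and $1-\lambda=1-\cos(\pi/m)$.

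### 3.3 Algorithms: Linear Decentralized Methods

**Definition 1 (Linear Method).** A linear method with step size $\gamma$ has iterates
$$z^t=-\gamma\sum_{s<t}H_{t,s}\,g^s,\qquad H_{t,s}=J+K_{t-s}+E_{t,s}\in\mathbb R^{m\times m},$$
where $\|K_k\|\le C\vartheta^k$ and $\|E_{t,s}\|\le C\vartheta^t$ for some $C$ and some $\vartheta\in(0,1)$. Its consensus model and its transfer matrix are
$$\bar w^t=-\frac\gamma m\sum_{s<t}\sum_ig_i^s,\qquad \hat H(\zeta)=\frac J{\zeta-1}+\hat K(\zeta),\quad \hat K(\zeta)=\sum_{k\ge1}K_k\zeta^{-k}.$$
The method is *exact* if $\hat K(1)$ annihilates every vector whose entries sum to zero.

Thus every gradient eventually reaches every node with weight $\gamma/m$, so $\gamma$ is the effective step size. The term $E_{t,s}$ allows for the transient of the Push-Sum weights.

For example, SGP sets $w^{t+1}=P(w^t-\gamma g^t)$ and $z^t=\mathrm{diag}(P^t\mathbf 1)^{-1}w^t$. Hence $K_k=\Pi^{-1}P^k-J$ and $E_{t,s}=(\mathrm{diag}(P^t\mathbf 1)^{-1}-\Pi^{-1})P^{t-s}$. With $\tilde W=(I+W)/2$, the standard methods have the following transfer matrices. All but SGP are exact.

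| Method | $\hat H(\zeta)$ |
|---|---|
| SGP | $\Pi^{-1}P(\zeta-P)^{-1}$ |
| Push-DIGing | $(\zeta-1)\Pi^{-1}P(\zeta-P)^{-2}$ |
| Gradient tracking | $(\zeta-1)(\zeta-W)^{-2}$ |
| EXTRA (undirected $W$) | $(\zeta-1)(\zeta^2-2\zeta\tilde W+\tilde W)^{-1}$ |
| Exact diffusion (undirected $W$) | $(\zeta-1)\tilde W(\zeta^2-2\zeta\tilde W+\tilde W)^{-1}$ |

**Definition 2 (Critical Step Size).** With $\mathrm{Herm}\,A=(A+A^*)/2$, put
$$\nu=\sup_{|\zeta|=1,\ \zeta\ne1}\lambda_{\max}\big(-\mathrm{Herm}\,\hat H(\zeta)\big),\qquad \gamma_c=\frac1{L\nu}.$$

**Proposition 3.** We have $\frac12\le\nu<\infty$, and $\mathrm{Herm}\,\hat H(\zeta)\succeq-\nu I$ for all $|\zeta|>1$.

*Proof.* The real part of $1/(\zeta-1)$ equals $-\frac12$ on the unit circle and exceeds $-\frac12$ outside it. Hence
$$\nu=\max_{|\zeta|=1}\lambda_{\max}\big(J/2-\mathrm{Herm}\,\hat K(\zeta)\big).\tag{1}$$
By the maximum principle, $J/2-\mathrm{Herm}\,\hat K(\zeta)\preceq\nu I$ for $|\zeta|\ge1$. This gives the second claim. Letting $\zeta\to\infty$ gives $\nu\ge\frac12$. ∎

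### 3.4 Stability and Generalization Measures

For an output $w$, let $\epsilon_{\rm exc}(w)=\mathbb EF(w)-F(w^*)$. For $G$-Lipschitz losses, let $\epsilon_{\rm stab}(w)=G\sup\mathbb E\|w(S)-w(S')\|$. The supremum is over datasets differing in one sample, and both runs use the same batch indices. The usual exchange argument gives $|\mathbb E[F(w)-F_S(w)]|\le\epsilon_{\rm stab}(w)$ (Hardt et al., 2016; Le Bars et al., 2024). The averaged iterate is $w^T_{\rm avg}=\frac1T\sum_{t<T}\bar w^t$.

## 4 Theoretical Analysis

### 4.1 Basic Assumptions

**Assumption.** Each $f(\cdot;\xi):\mathbb R^d\to\mathbb R$ is convex, $G$-Lipschitz and $L$-smooth.

From now on $G=L=1$. The general case follows by replacing $\gamma$ with $L\gamma$ and measuring distances in units of $G/L$ and risks in units of $G^2/L$. Unless stated otherwise, positive constants $c,C$ depend only on the method, including its network, and on $\gamma$. They never depend on $n$, $B$, $T$, $d$ or the loss.

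### 4.2 Results below the Critical Step Size

**Theorem 4 (Uniform Stability).** If $\gamma<\gamma_c$, then for all $n$, $B$ and $T$,
$$\epsilon_{\rm stab}(\bar w^T)\le\frac{2\gamma T}{mn}+C\min\Big\{\frac Tn,\sqrt{\frac T{nB}}\Big\},\qquad \max_i\epsilon_{\rm stab}(z_i^T)\le\frac{CT}n.$$

**Proof Sketch.** By Parseval's identity, the method adds at most $\gamma\nu$ units of energy per unit of squared gradient difference between the two runs. Co-coercivity removes one unit. Only the replaced sample can therefore separate the runs. See Appendix C.1.

**Theorem 5 (Excess Generalization Error).** Let $\gamma<\gamma_c$ and $\|w^*\|\le1$. Suppose that the method is exact, or that $w^*$ minimizes every $F_i$. Then
$$\epsilon_{\rm exc}(w^T_{\rm avg})\le C\Big(\frac1T+\frac1B+\frac Tn\Big).$$

*Proof.* See Appendix C.2.

**Remark.** **(i) Leading term.** The first term in Theorem 4 is the centralized bound, including its constant. It dominates once the number of passes $TB/n$ exceeds a network-dependent constant. **(ii) No topological floor.** For fixed $T$, the stability bound tends to zero as $n\to\infty$.

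### 4.3 Results above the Critical Step Size

**Theorem 6 (Overfitting).** Let $\gamma>\gamma_c$. For every $n\ge C$ and every $B$, put $T_0=C(n/B)\log n$. There is a problem in dimension $O(n^3)$ with the following properties.

1. The losses are nonnegative, and they all vanish at one point $w^*$ with $\|w^*\|\le T_0$.
2. With probability at least $1-C/n$, for all $T\ge T_0$ and all $w\in\{z_1^T,\dots,z_m^T,\bar w^T\}$,
$$F_S(w)\le1/n,\qquad F(w)\ge c,\qquad F(w^T_{\rm avg})\ge c.$$

**Proof Sketch.** A frequency that violates the criterion gives a growing spiral which satisfies co-coercivity on average over the nodes. The pole at $\zeta=1$ lets us move the surplus between nodes, so that each node satisfies it separately. A spiral is not a gradient field, so we add a coordinate that acts as a slowly stopping clock. It selects a different affine piece of one convex function in each round. The sample seeds the spiral in a direction that no training loss penalizes and most test losses do. The seed reaches constant size in $O(\log n)$ rounds, and then the clock stops. See Appendix C.3.

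**Corollary 7 (Dichotomy).** Let $B=n$. Let $\mathcal E(n)=\inf_T\sup\epsilon_{\rm exc}(w^T_{\rm avg})$, where the supremum is over problems whose local risks share a minimizer of norm at most $1$. For large $n$,
$$\mathcal E(n)\le\frac C{\sqrt n}\quad\text{if }\gamma<\gamma_c,\qquad\qquad\mathcal E(n)\ge\frac c{\log^2n}\quad\text{if }\gamma>\gamma_c.$$

*Proof.* See Appendix C.4.

**Remark.** **(i) Sample complexity.** Accuracy $\epsilon$ needs $O(\epsilon^{-2})$ samples below the threshold and $\exp(\Omega(\epsilon^{-1/2}))$ samples above it.

**(ii) Batch size.** At $T=T_0$, Theorem 4 gives $O(\log n/B)$. The two regimes therefore separate whenever $B/\log n\to\infty$. For $B=1$ and fixed $\gamma$, even the centralized bound is of constant order after one pass, and we claim no separation.

**(iii) Convergence does not imply generalization.** The heavy-ball method with step $\eta$ and momentum $\theta$ has $m=1$, $\gamma=\eta/(1-\theta)$ and $K_k=-\theta^k$. By (1), its critical step is $\eta=2(1-\theta)^2/(1+\theta)$. Its averaged iterates converge on every smooth convex problem for $\eta<2(1-\theta)$ (Ghadimi et al., 2015). At $\theta=0.9$ these limits differ by a factor of $19$.

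### 4.4 Discussion on the Impact of Topology

**Corollary 8 (Push-Sum).** SGP satisfies $2m\delta\le\gamma_c\le2m\min_i\pi_i/P_{ii}$. If $P$ is doubly stochastic, then $\gamma_c=2$.

**Corollary 9 (Undirected Networks).** For undirected $W$, exact diffusion has $\gamma_c=2$ and EXTRA has $\gamma_c=(5+3\mu_{\min})/4$. If also $W\succeq0$, gradient tracking has $\gamma_c=(1+\mu_{\min})^2/2$.

*Proof.* See Appendix C.5 for both corollaries.

The value for EXTRA equals its known convergence limit (Li and Yan, 2021), so EXTRA generalizes throughout that range. The spectral gap appears in neither corollary. It becomes unavoidable when direction and exactness are combined.

**Definition 10 (Exact Gossip Scheme).** Let $h=\mathsf N/\mathsf D$, where $\mathsf N(\zeta,\mu)$ and $\mathsf D(\zeta,\mu)$ are real polynomials, $\mathsf D$ is monic in $\zeta$, and $\deg_\zeta\mathsf N<\deg_\zeta\mathsf D$. On a network $W$, the scheme has transfer matrix $h(\zeta,W)$. We require:

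- (a) $h(\zeta,1)-1/(\zeta-1)$ has no pole in $|\zeta|\ge1$;
- (b) for each $\mu\ne1$ with $|\mu-\frac12|\le\frac12$, all roots of $\mathsf D(\cdot,\mu)$ lie in $|\zeta|<1$;
- (c) $\mathsf N(1,\mu)=0$ for all $\mu$.

A rational $h$ arises from any linear recursion with network-independent coefficients, finitely many state vectors and finitely many multiplications by $W$ per round. Condition (a) normalizes the step size, and (c) is exactness. Condition (b) makes the disagreement dynamics stable on every network with $W_{ii}\ge\frac12$, since such networks have their spectrum in that disc.

**Theorem 11 (The Cost of Direction).** Every exact gossip scheme has a constant $C_h$, independent of $m$, such that on the directed ring
$$\gamma_c\le C_h(1-\lambda)=O(m^{-2}).$$
One scheme attains $\gamma_c\ge(1-\lambda)/4$. Gradient tracking has $\gamma_c=\Theta(m^{-3})$.

*Proof.* See Appendix C.6.

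**Remark.** **(i) Imbalance.** If $P_{ii}\ge\frac12$, the threshold of SGP is determined by $m\delta$ within a factor of two. **(ii) Direction.** The lazy undirected ring and the directed ring have the same $\delta$ and spectral gaps of the same order. Yet gradient tracking has $\gamma_c\ge\frac12$ on the first and $\gamma_c=\Theta(m^{-3})$ on the second. Imbalance and mixing speed alone do not account for this difference.

## 5 Conclusion

For every linear method on a fixed directed network, the circle criterion separates the step sizes with centralized stability from those that permit overfitting. It shows that SGP is limited by imbalance, while bias correction is limited by direction. We have not settled the boundary case $\gamma=\gamma_c$. Our lower bound uses different local distributions with a common zero-loss minimizer, and the threshold may be larger when all distributions coincide. Time-varying networks also remain open.

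# APPENDIX

## A Notations

Stacked vectors carry the Frobenius inner product. For sequences, $\langle g,z\rangle_T=\sum_{t<T}\langle g^t,z^t\rangle$ and $\|g\|_T^2=\langle g,g\rangle_T$. The stack of $m$ copies of $w$ is $\mathbf 1w$. By Definition 1, every input sequence satisfies
$$\|z^t-\mathbf 1\bar w^t\|\le C\sum_{s<t}\vartheta^{t-s}\|g^s\|,\qquad\text{and hence}\qquad\|z-\mathbf 1\bar w\|_{T+1}\le C\|g\|_T.\tag{2}$$
The first bound also applies to each coordinate separately.

The Moreau envelope of a convex function $\phi$ is $\mathrm{env}\,\phi(z)=\min_y\{\phi(y)+\frac12\|z-y\|^2\}$. It is convex, $1$-smooth and at most $\phi$, and it inherits any Lipschitz bound of $\phi$. Its gradient at $z$ equals $g$ if and only if $g\in\partial\phi(z-g)$. We call $z-g$ the *proximal point*.

## B Technical Propositions and Lemmas

**Lemma 12 (Energy).** For each $\beta>\gamma\nu$ there are $t_*$ and $C$ such that every input sequence satisfies
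$$\langle g,z\rangle_T+\frac m{2\gamma}\|\bar w^T\|^2\le\beta\|g\|_T^2+C\|g\|^2_{\min(T,t_*)}.$$

*Proof.* We have
$$\frac m{2\gamma}\big(\|\bar w^{t+1}\|^2-\|\bar w^t\|^2\big)=-\langle g^t,\mathbf 1\bar w^t\rangle+\frac\gamma2\langle g^t,Jg^t\rangle.$$
So the left side of the lemma equals
$$\gamma\sum_{t<T}\Big\langle g^t,\tfrac12Jg^t-\sum_{s<t}K_{t-s}g^s\Big\rangle-\gamma\sum_{s<t<T}\langle g^t,E_{t,s}g^s\rangle.$$
Set $g$ to zero outside $[0,T)$. By Parseval's identity and (1), the first part is at most $\gamma\nu\|g\|_T^2$. In the second part, the terms with $t<t_*$ contribute at most $C\|g\|^2_{\min(T,t_*)}$. By Cauchy–Schwarz, the others contribute at most
$$\gamma\Big(\sum_{t\ge t_*}\sum_{s<t}\|E_{t,s}\|^2\Big)^{1/2}\|g\|_T^2.$$
This is at most $(\beta-\gamma\nu)\|g\|_T^2$ for large $t_*$. ∎

**Lemma 13 (Growing Mode).** Let $\gamma\nu>1$. For each $\varrho>1$ close enough to $1$, there are vectors $a_i^k\in\mathbb R^3$ ($i\in[m]$, $k\ge1$) with the following properties, where constants may depend on $\varrho$.

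1. $\|a^k\|\le C\varrho^k$, and the third coordinate of $\sum_ia_i^k$ equals $-c\varrho^k$.
2. For every $t_0\ge0$, the response $u^k=-\gamma\sum_{1\le l<k}H_{t_0+k,t_0+l}\,a^l$ satisfies $\langle a_i^k,u_i^k-a_i^k\rangle\ge-C$ for all $i$ and $k$.

*Proof.* Since $\gamma\nu>1$, there are $\zeta_0\ne1$ on the unit circle and $a\in\mathbb C^m$ such that the numbers
$$\sigma_i=\mathrm{Re}\big(\bar a_i[-\gamma\hat H(\zeta_0)a]_i\big)-|a_i|^2$$
have a positive mean $\bar\sigma$. Write $\varrho=1+\eta^4$ and define
$$b=\eta(\bar\sigma\mathbf 1-\sigma)-(\eta^3/\gamma)\mathbf 1\in\mathbb R^m.$$
Then $Jb=-(\eta^3/\gamma)\mathbf 1$, so $-\gamma\hat H(\varrho)b=\mathbf 1/\eta+O(\eta)$. Consequently
$$b_i[-\gamma\hat H(\varrho)b]_i-b_i^2=\bar\sigma-\sigma_i+O(\eta^2).$$
Put $\zeta=\varrho\zeta_0$. By continuity of $\hat H$ at $\zeta_0$, for small $\eta$ and every $i$,
$$\mathrm{Re}\big(\bar a_i[-\gamma\hat H(\zeta)a]_i\big)-|a_i|^2+b_i[-\gamma\hat H(\varrho)b]_i-b_i^2\ge\bar\sigma/2.\tag{3}$$
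Identify $\mathbb C\times\mathbb R$ with $\mathbb R^3$ and set $a_i^k=(\zeta^ka_i,\varrho^kb_i)$. Property 1 follows.

Take $\varrho\le1/\vartheta$. Then the $E$-terms contribute $O(1)$ to $u^k$, uniformly in $t_0$. The tails $\sum_{j\ge k}(J+K_j)\zeta^{k-j}$ are bounded, and so are the tails with $\varrho$ in place of $\zeta$. Hence
$$u^k=\big(-\gamma\zeta^k\hat H(\zeta)a,\ -\gamma\varrho^k\hat H(\varrho)b\big)+O(1).$$
By (3), $\langle a_i^k,u_i^k-a_i^k\rangle\ge\frac{\bar\sigma}2\varrho^{2k}-C\varrho^k$, which is bounded below. ∎

**Lemma 14 (Clock).** Let $\varrho>1$ be close enough to $1$, and let $t_1>t_0\ge C$. Define
$$\chi_t=\frac1{1+\varrho^{\max(t,t_0)-t_1}},\qquad x^t=\gamma\sum_{s<t}\chi_sH_{t,s}\mathbf 1,\qquad y_i^t=x_i^t+\chi_t,\qquad X=\gamma\sum_{t\ge0}\chi_t.$$
Then, for every $i$:

1. $y_i^{t+1}-y_i^t\ge\gamma\chi_t/2$ for $t\ge t_0$;
2. $y_i^t\le y_i^{t_0}$ for $t\le t_0$;
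3. $|x_i^t-X|+|y_i^t-X|\le C\varrho^{t_1-t}$ for $t\ge t_1$.

*Proof.* Take $\varrho\le\vartheta^{-1/2}$. Since $1\le\chi_s/\chi_{s+1}\le\varrho$, we have $\chi_0\le\varrho^t\chi_t$ and $|\chi_{t+1-k}-\chi_{t-k}|\le(\varrho-1)\varrho^k\chi_t$. Moreover,
$$x^{t+1}-x^t=\gamma\chi_t\mathbf 1+\gamma\sum_{k=1}^t(\chi_{t+1-k}-\chi_{t-k})K_k\mathbf 1+O\big((t+1)\vartheta^t\chi_0\big).$$
Therefore, with $C'$ independent of $\varrho$,
$$|y_i^{t+1}-y_i^t-\gamma\chi_t|\le C'\chi_t\big(\varrho-1+(t+1)\vartheta^{t/2}\big).$$
For $\varrho$ near $1$, this proves the inequality in claim 1 for all $t$ beyond a constant $t_*$. The values $y_i^t$ with $t\le t_*$ are bounded, and $\chi_t\ge\frac12$ for $t\le t_1$. So claim 2 holds once $t_0$ is large. Claim 3 follows from (2) and $\chi_s\le\varrho^{t_1-s}$. ∎

## C Proof of Theorem and Corollary

### C.1 Proof of Theorem 4

Let $\Delta z$ and $\Delta\bar w$ be the differences between the runs on $S$ and $S'$. Write the difference of gradients as $q+r$, where
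$$q_i^t=\nabla f_{t,i}(z_i^t)-\nabla f_{t,i}(z_i'^t)$$
uses the batch loss from $S$. The remainder $r^t$ is supported on one node and has norm at most $2/B$. It vanishes unless the batch contains the replaced index, which happens with probability $B/n$.

Fix $\beta\in(\gamma\nu,1)$. Since $\|q^t\|\le\|\Delta z^t\|\le C\sum_{s<t}\|q^s+r^s\|$, induction over the first $t_*$ rounds gives $\|q+r\|_{\min(T,t_*)}\le C\|r\|_T$. Co-coercivity and (2) give
$$\langle q+r,\Delta z\rangle_T\ge\|q\|_T^2-\sum_{t<T}\|r^t\|\,\|\Delta\bar w^t\|-C\|r\|_T\|q+r\|_T.$$
Apply Lemma 12 to the input $q+r$. Since $\beta<1$, Young's inequality yields, for every $T$,
$$\frac m{2\gamma}\|\Delta\bar w^T\|^2+c\|q\|_T^2\le C\|r\|_T^2+\sum_{t<T}\|r^t\|\,\|\Delta\bar w^t\|.\tag{4}$$

If nonnegative numbers satisfy $x_t^2\le A^2+2\sum_{s<t}b_sx_s$ for all $t\le T$, then $x_t\le A+\sum_{s<t}b_s$ by induction. With $\Sigma=\sum_{t<T}\|r^t\|$, this gives
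$$\max_{t\le T}\|\Delta\bar w^t\|\le\frac\gamma m\Sigma+C\|r\|_T.$$
The first claim follows from $\mathbb E\Sigma\le2T/n$, $\|r\|_T\le\Sigma$ and $\mathbb E\|r\|_T^2\le4T/(nB)$. Substituting back into (4) gives $\|q\|_T\le C\Sigma$. Then (2) gives $\|\Delta z_i^T\|\le C\Sigma$, which proves the second claim. ∎

### C.2 Proof of Theorem 5

Let $g_i^*=\nabla F_i(w^*)$. Under either hypothesis, $Jg^*=0$ and $\hat K(1)g^*=0$. So the response $e$ to the constant input $g^*$ satisfies $\|e^t\|\le C(t+1)\vartheta^t$, and $\|e\|_T\le C$.

Write $g^t=g^*+b^t+q^t$ with $b_i^t=\nabla f_{t,i}(w^*)-g_i^*$. Then $q_i^t=\nabla\psi_{t,i}(z_i^t)$, where
$$\psi_{t,i}(w)=f_{t,i}(w)-f_{t,i}(w^*)-\langle\nabla f_{t,i}(w^*),w-w^*\rangle\ge0.$$
The input $b+q$ is bounded, has response $z-e$, and has consensus model $\bar w$. Put $d^t=\bar w^t-w^*$ and fix $\gamma\nu<\beta<\beta'<1$. Since $\langle b+q,\mathbf 1w^*\rangle_T=-\frac m\gamma\langle\bar w^T,w^*\rangle$, Lemma 12 gives
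$$\langle b+q,z-e-\mathbf 1w^*\rangle_T+\frac m{2\gamma}\|d^T\|^2\le\beta\|b+q\|_T^2+C.$$

We use three further facts.

- By co-coercivity and convexity, $\langle q_i^t,z_i^t-w^*\rangle\ge\beta'\|q_i^t\|^2+(1-\beta')\psi_{t,i}(z_i^t)$.
- By (2), $\|z-\mathbf 1\bar w\|_T\le C(1+\|b+q\|_T)$.
- By smoothness and $\|\nabla\psi_{t,i}\|^2\le2\psi_{t,i}$, we have $\psi_{t,i}(\bar w^t)\le2\psi_{t,i}(z_i^t)+\|z_i^t-\bar w^t\|^2$.

With Young's inequality, they give, for every $T$,
$$\frac m{2\gamma}\|d^T\|^2+c\sum_{t<T}\sum_i\psi_{t,i}(\bar w^t)\le C(1+\|b\|_T^2)-\sum_{t<T}\Big\langle\sum_ib_i^t,d^t\Big\rangle.\tag{5}$$
Conditionally on $S$ and the earlier batches, $\sum_ib_i^t$ has mean $m\nabla F_S(w^*)$, and $\sum_i\psi_{t,i}(\bar w^t)$ has mean
$$m\big(F_S(\bar w^t)-F_S(w^*)-\langle\nabla F_S(w^*),d^t\rangle\big).$$
Also $\mathbb E\|b^t\|^2\le m/B$ and $\mathbb E\|\nabla F_S(w^*)\|^2\le1/N$.

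Let $D^2=\max_{t\le T}\mathbb E\|d^t\|^2$. Then (5) gives $D^2\le C(1+T/B+TD/\sqrt n)$. So both $D^2$ and $TD/\sqrt n$ are at most $C(1+T/B+T^2/n)$. Using (5) again,
$$\sum_{t<T}\mathbb E[F_S(\bar w^t)-F_S(w^*)]\le C(1+T/B+T^2/n).$$
Divide by $T$, apply Theorem 4 to each $\bar w^t$, and use convexity of $F$. ∎

### C.3 Proof of Theorem 6

Fix $\varrho$ so that Lemmas 13 and 14 both hold. Then choose a small constant $\varepsilon$, and finally take $n$ large. Constants multiplying powers of $\varepsilon$ below do not depend on $\varepsilon$. Put
$$t_0=\lceil24(n/B)\log n\rceil,\qquad t_1=t_0+\lceil5\log n/\log\varrho\rceil,\qquad\alpha=\varrho^{t_0-t_1}\le n^{-5}.$$

**Step 1: The problem.** A sample at node $i$ is $\xi=(i,\omega)$, where the tag $\omega$ is uniform on $[n^3]$. For each $N$-element set $V\subseteq[n^3]$, choose a unit vector $e_V\in\mathbb R^D$, with $|\langle e_V,e_{V'}\rangle|\le\varepsilon$ for $V\ne V'$. Random sign vectors achieve this with $D=O(\varepsilon^{-2}N\log n)$, by Hoeffding's inequality.

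The parameter is $w=(x,p,v)\in\mathbb R\times\mathbb R^{n^3}\times\mathbb R^{3\times D}$. For $s\ge t_0$, define the affine functions
$$\ell_{i,s,V}(w)=\sum_{r\ge s}(\chi_r-\chi_{r+1})\Big(\frac{y_i^r+y_i^{r+1}}2-x\Big)+\mathbb 1\{t_0<s\le t_1\}\,\alpha\Big(\sum_{\omega\in V}p_\omega+\varepsilon\langle a_i^{s-t_0},ve_V\rangle\Big).$$
We call the two summands the *clock part* and the *selector part*. The clock part has slope $-\chi_s$ in $x$. The loss is $f(\cdot;(i,\omega))=\mathrm{env}\,\phi_{i,\omega}$, where
$$\phi_{i,\omega}(w)=\sup_{s,V}\ell_{i,s,V}(w)+n^{-3}(n^{-2}-p_\omega)_++\max_{V\not\ni\omega}\big(\|ve_V\|-\varepsilon^{3/2}\big)_+.\tag{6}$$

This loss is convex, $1$-smooth and $3$-Lipschitz. Replacing $f(w)$ by $f(3w)/9$ makes it $1$-Lipschitz and only rescales the trajectory, so we work with (6).

The supremum in (6) is nonnegative because $\ell_{i,s,V}(w)\to0$ as $s\to\infty$. Let $w^*=(X+1,n^{-2}\mathbf 1,0)$. At $w^*$, each clock part is at most $-\chi_s$, and each selector part is at most $\alpha Nn^{-2}$. Selector parts occur only when $\chi_s\ge\frac12$. So all losses vanish at $w^*$. Also $\|w^*\|\le Ct_1$, which proves property 1.

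By a union bound and Chernoff's inequality, with probability at least $1-C/n$ the $N$ tags are distinct and every sample is used at least $12\log n$ times before round $t_0$. We work on this event. Let $U$ be the set of training tags.

**Step 2: A reference run.** Put $t'=\max(t,t_0)$. Consider the run in which, in round $t$, the loss of $(i,\omega)$ is replaced by the envelope of
$$\ell_{i,t',U}(w)+n^{-3}(n^{-2}-p_\omega)_+.$$
The three blocks of coordinates now evolve separately.

*The block $x$.* Its gradient is $-\chi_t$. So node $i$ has the value $x_i^t$ of Lemma 14, and its proximal points have the value $y_i^t$.

*The block $v$.* Its gradient is $\varepsilon\alpha\,a_i^{t-t_0}e_U^\top$ for $t_0<t\le t_1$, and zero otherwise. In round $t=t_0+k\le t_1$ with $k\ge1$, the proximal points of node $i$ have $v=\varepsilon\alpha(u_i^k-a_i^k)e_U^\top$. At all local models, consensus models and proximal points,
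$$\|v\|\le C\varepsilon,\qquad\|ve_V\|\le C\varepsilon^2\le\varepsilon^{3/2}\quad(V\ne U).\tag{7}$$

*The block $p$.* At all these points we claim that
$$p_\omega=0\ \ (\omega\notin U),\qquad|p_\omega|\le2n^{-2},\qquad p_\omega\ge n^{-4}\ \ (\omega\in U,\ t\ge t_0).\tag{8}$$
The first statement is clear. Fix $\omega\in U$, and let $\bar p^t$ be the contribution of the hinge terms to coordinate $p_\omega$ of $\bar w^t$. It is nondecreasing, with increments at most $\gamma n^{-3}/(mB)$.

The hinge contributes at most $n^{-3}/B$ to this coordinate of a batch gradient. The total effect of the selector parts on the coordinate is at most $C\alpha\log n\le n^{-4}$. By (2), every local value is therefore within $Cn^{-3}/B$ of $\bar p^t$. Passing to a proximal point adds a number in $[-\alpha,n^{-3}]$.

It follows that the hinge is inactive once $\bar p^t\ge\frac32n^{-2}$, which gives the second statement. It has full slope while $\bar p^t\le\frac12n^{-2}$. Hence
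$$\bar p^{t_0}\ge\min\Big\{\frac{n^{-2}}2,\ \frac{12\gamma n^{-3}\log n}{mB}\Big\},$$
which gives the third statement for large $n$.

**Step 3: The reference run is the true run.** We show that $\ell_{i,t',U}$ attains the supremum in (6) at every proximal point of node $i$ in round $t$.

*Competitors with $s=t'$ and $V\ne U$.* The two functions coincide unless $t=t_0+k\le t_1$ with $k\ge1$. In that case, by (8) and Lemma 13,
$$\ell_{i,t,U}-\ell_{i,t,V}=\alpha\Big(\sum_{\omega\in U\setminus V}p_\omega+\varepsilon^2\alpha\big(1-\langle e_U,e_V\rangle\big)\langle a_i^k,u_i^k-a_i^k\rangle\Big)\ge\alpha(n^{-4}-C\alpha)\ge0.$$

*Competitors with $s\ne t'$.* By claims 1 and 2 of Lemma 14, the clock part of $\ell_{i,t',U}$ exceeds that of $\ell_{i,s,V}$ by at least
$$\frac\gamma4\sum_{\min(s,t')\le r<\max(s,t')}(\chi_r-\chi_{r+1})\chi_r.\tag{9}$$
If $\min(s,t')>t_1$, there are no selector parts and we are done. Otherwise, the index $r=\min\{\max(s,t')-1,\,t_1\}$ occurs in (9) and lies in $[t_0,t_1]$. Since
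$$\chi_r-\chi_{r+1}=(\varrho-1)\varrho^{r-t_1}\chi_r\chi_{r+1},$$
the quantity (9) is at least $c\varrho^{r-t_1}$. Any selector part in either function has time index at most $r+1$. By (7), (8) and $\alpha\le\varrho^{r-t_1}$, its absolute value is at most $(2m/n+C\varepsilon^2)\varrho^{r-t_1}$. The clock margin dominates for small $\varepsilon$ and large $n$.

Finally, for a training tag $\omega$, every $V\not\ni\omega$ differs from $U$. By (7), the last term of (6) is then at its minimum, zero. So each per-sample reference gradient $g$ at a local model $z$ satisfies $g\in\partial\phi_{i,\omega}(z-g)$, and it is the true gradient. By induction on $t$, the two runs coincide.

**Step 4: Training and test loss.** For $t>t_1$, the $v$-block of $\bar w^t$ is a fixed matrix $v^\infty$. By Lemma 13, the third coordinate of $ve_U$ along $\bar w^t$ is nonnegative and nondecreasing. Its final value is at least $c\varepsilon$, because $\alpha\varrho^{t_1-t_0}=1$.

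Let $w$ be a local or consensus model in a round $T>t_1$. By (2) and Lemma 14, its pair $(x,v)$ is within $C\varrho^{t_1-T}$ of $(X,v^\infty)$.

At a point $(X,p,v^\infty)$ with $\|p\|_\infty\le2n^{-2}$, every $\ell_{j,s,V}$ is nonpositive. Indeed, every term of the clock part is nonpositive. If $s\le t_1$, the term $r=t_1$ is at most $-c$, whereas the selector part is at most $2m/n+C\varepsilon^2$. Using $\mathrm{env}\,\phi\le\phi$, (7) and (8), we obtain
$$F_S(w)\le C\varrho^{t_1-T}+3n^{-5}\le1/n\qquad\text{for }T\ge t_1+C\log n.$$

For $T\ge2t_1+C\log n$, both $w$ and $w^T_{\rm avg}$ satisfy $\|ve_U\|\ge c\varepsilon/2\ge2\varepsilon^{3/2}$. A fresh tag lies outside $U$ with probability at least $\frac12$. For such a tag, $\phi_{i,\omega}$ dominates the nonnegative $1$-Lipschitz function $(\|ve_U\|-\varepsilon^{3/2})_+$. At our point this function is at least $\varepsilon^{3/2}$, so its envelope is at least $\varepsilon^3/2$. Hence the population risk is at least $\varepsilon^3/4$. ∎

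### C.4 Proof of Corollary 7

For $\gamma<\gamma_c$, use Theorem 5 with $T=\lceil\sqrt n\rceil$.

Let $\gamma>\gamma_c$, so that $T_0=C\log n$. If $T\ge T_0$, replace the loss of Theorem 6 by $f(T_0w)/T_0^2$. This loss satisfies the Assumption. The iterates and $w^*$ are divided by $T_0$, and the excess risk is at least $c/T_0^2$.

If $T<T_0$, give every sample the loss $\eta\,\mathrm{env}|\cdot-1|$ on $\mathbb R$, with $\eta=\min\{1,1/(2\gamma T)\}$. Then $|\bar w^t|\le\frac12$ for $t\le T$. So the excess risk is at least $\eta/8\ge c/\log n$. ∎

### C.5 Proof of Corollaries 8 and 9

**SGP.** Put $Q=\Pi^{-1/2}P\Pi^{1/2}$. By Cauchy–Schwarz, $P\pi=\pi$ and $\mathbf 1^\top P=\mathbf 1^\top$, we have $\|Q\|\le1$. For $|\zeta|=1$ and $x=(\zeta-Q)y$,
$$2\,\mathrm{Re}\langle x,Qy\rangle=\|y\|^2-\|Qy\|^2-\|x\|^2\ge-\|x\|^2.$$
Since $\hat H=\Pi^{-1/2}Q(\zeta-Q)^{-1}\Pi^{-1/2}$, this gives $\nu\le1/(2m\delta)$. If $P$ is doubly stochastic, Proposition 3 then gives $\nu=\frac12$.

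By Proposition 3, the function $\nu+\hat H_{ii}(1/\zeta)=\nu+\frac{P_{ii}}{m\pi_i}\zeta+\cdots$ has nonnegative real part in the unit disc. Carathéodory's inequality bounds the first coefficient of such a function by twice its constant term. So $P_{ii}/(m\pi_i)\le2\nu$.

**Undirected networks.** Diagonalize $W$. At an eigenvalue $\mu$, EXTRA and gradient tracking have a scalar transfer function $h$ with
$$1/h=(\zeta-1)+2a+b/(\zeta-1).$$
For EXTRA, $a=b=(1-\mu)/2$. For gradient tracking, $a=1-\mu\le1$ and $b=a^2$. In both cases $k=2a-b/2$ satisfies $b\le k<2$.

On the unit circle put $x=1-\mathrm{Re}\,\zeta\in(0,2]$. Then $\mathrm{Re}(1/h)=k-x$, and
$$\big(\mathrm{Im}(1/h)\big)^2=(2-x)(x-b/2)^2/x\ge(2-x)(x-k).$$
So $-\mathrm{Re}\,h\le0$ for $x\le k$. For $x>k$,
$$-\mathrm{Re}\,h=\frac{x-k}{|1/h|^2}\le\frac1{2-k},$$
with equality at $\zeta=-1$. Now $2-k$ equals $(5+3\mu)/4$ for EXTRA and $(1+\mu)^2/2$ for gradient tracking. Both are smallest at $\mu_{\min}$.

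Exact diffusion multiplies the function $h$ of EXTRA by $1-a$. Since $(1-a)/(2-3a/2)\le\frac12$, with equality at $\mu=1$, it has $\nu=\frac12$. ∎

### C.6 Proof of Theorem 11

By (a) and (b), the scheme is a linear method on every directed ring. We use the variables $s=\zeta-1$ and $a=1-\mu$. The disc in (b) becomes $\mathrm{Re}\,a\ge|a|^2$.

**Step 1: Poles near the origin.** This step is a standard fact about stable polynomials (see Knese, 2015), and we include its proof. Let $s_1(a),\dots,s_k(a)$ be the roots of $\mathsf D$ that tend to $0$ as $a\to0$. By (a), $k\ge1$. By (b), they have negative real part on the punctured disc. We claim that
$$s_j(a)=-c_ja+O(|a|^2)\quad\text{with }c_j>0.\tag{10}$$

Expand $s_j$ as a Puiseux series with leading term $ba^r$. Every conjugate series is also a root, and the conjugates of a term with a non-integer exponent sum to zero. So if $r\notin\mathbb Z$, then $\mathrm{Re}(ba^r)$ must vanish on every ray in the right half-plane, which is impossible. If $r\in\mathbb Z$, the condition $\mathrm{Re}(ba^r)\le0$ on that half-plane forces $r=1$ and $b<0$.

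Suppose that the next term is $b'a^{r'}$ with $1<r'<2$. On the two boundary arcs $\mathrm{Re}\,a=|a|^2$, the linear term has real part $O(|a|^2)$. The same conjugacy argument gives $\mathrm{Re}(b'e^{\pm\mathrm i\pi r'/2})=0$ for both signs. This forces $r'\in\mathbb Z$, a contradiction. So (10) holds.

**Step 2: The effect of exactness.** By (10), the lowest homogeneous part of $\mathsf D$ is $\mathsf D_0=u\prod_j(s+c_ja)$ for a real $u\ne0$. Let $\mathsf N_0$ be the lowest homogeneous part of $\mathsf N$, and let $d$ be its degree. By (a), $d\le k-1$. By (c), $s$ divides $\mathsf N_0$.

Thus $R_0(x)=\mathsf N_0(x,1)/\mathsf D_0(x,1)$ is a nonzero real rational function. It vanishes at $0$ and at $\infty$, and all its poles are negative reals. If all its poles are simple, then $R_0(0)=0$ forces residues of both signs.

**Step 3: Expansion at a pole.** Let $-c$ be a pole of $R_0$ of order $o$, with $R_0(x)\sim r(x+c)^{-o}$. Let $l$ be the number of $j$ with $c_j=c$. Substitute $s=-ca+\sigma a^2$. By (10),
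$$\mathsf D=a^{k+l}\big(Q(\sigma)+O(a)\big),\qquad\deg Q=l.$$

Write $\mathsf N=\sum p_{ij}(s+ca)^ia^j=\sum p_{ij}\sigma^ia^{2i+j}$. Every monomial has $i+j\ge d$. Among those with $i+j=d$, the least $i$ is $l-o$. Hence the least value of $2i+j$ is at most $d+l-o$. Every monomial attaining this least value has $i\le l-o$, and has $i<l-o$ if the least value is below $d+l-o$.

Consequently, for $\sigma$ outside a finite set,
$$h=a^{-\kappa}\big(R(\sigma)+O(a)\big),\qquad\kappa\ge k-d+o\ge2,\tag{11}$$
where $R$ is a nonzero rational function. As $\sigma\to\infty$, one of two cases holds:

- (A) $R(\sigma)=O(\sigma^{-2})$;
- (B) $o=1$, $\kappa=k-d+1$ and $R(\sigma)\sim r/\sigma$.

**Step 4: Evaluation on the ring.** The ring has an eigenvalue with $a=(1-e^{2\pi\mathrm i/m})/2$. It satisfies $|a|=\sin(\pi/m)$, $\mathrm{Re}\,a=|a|^2$ and $a/|a|\to-\mathrm i$.

Fix $\sigma$ with $\mathrm{Re}\,\sigma<-c$. Then $\mathrm{Re}\,s/|a|^2\to-c-\mathrm{Re}\,\sigma>0$, so $|\zeta|>1$ for large $m$. Proposition 3 and (11) give
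$$\liminf_{m\to\infty}|a|^\kappa\nu\ge-\mathrm{Re}\big(\mathrm i^\kappa R(\sigma)\big).$$
It remains to make the right side positive.

If some pole is in case (A), then $R(\sigma)\sim r'\sigma^{-j}$ with $r'\ne0$ and $j\ge2$. A large $\sigma$ on a suitable ray in the left half-plane works.

Otherwise all poles are in case (B). They share the same $\kappa$, and by Step 2 their residues take both signs. Choose a ray in the left half-plane on which $\mathrm{Re}(\mathrm i^\kappa/\sigma)\ne0$. A pole whose residue has the opposite sign works for large $\sigma$ on this ray.

Hence $\nu=\Omega(m^2)$, which is the first claim. Since $\nu\ge\frac12$, the finitely many small $m$ are absorbed into $C_h$.

**Step 5: The two examples.** Run gradient tracking with $W$ in the model update and $(I+W)/2$ in the tracker. With $\tilde\mu=(1+\mu)/2$,
$$h=\frac{\zeta-1}{(\zeta-\mu)(\zeta-\tilde\mu)}=\frac2{\zeta-\mu}-\frac1{\zeta-\tilde\mu}.$$
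This is an exact gossip scheme. On the unit circle, $|h|\le4/(1-\lambda)$ at every eigenvalue $\mu\ne1$, and $-\mathrm{Re}\,h=\frac12$ at $\mu=1$. The ring matrix is normal, so $\nu\le4/(1-\lambda)$.

Standard gradient tracking has $h=s/(s+a)^2$. Here $k=2$, $d=1$ and $o=2$, so Step 4 gives $\nu=\Omega(m^3)$. Conversely, every eigenvalue $\mu\ne1$ of the ring has $1-|\mu|\ge|a|^2/2$ and $|a|\ge\sin(\pi/m)$. On the unit circle, therefore,
$$|h|\le\frac1{1-|\mu|}+\frac{|a|}{(1-|\mu|)^2}=O(m^3).\qquad∎$$
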